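\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\Best}{\mathrm{Best}}
\newcommand{\Copt}{C_{opt}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Limits of Polynomial-Time Learning-Augmented\\
Coordination Mechanisms in Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christodoulou, Christoforidis, Sgouritsa and Vlachos showed that a
coordination mechanism with an accurate demand prediction can give an atomic
congestion game an equilibrium of optimal cost. We ask how much of this
\emph{consistency} guarantee survives when the modified latencies must be
computed in polynomial time. We only require a good pure equilibrium to
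\emph{exist}, so the known hardness of finding good outcomes does not apply.

For general unweighted congestion games with polynomial latencies of degree
$d$ and nonnegative coefficients, we answer the question up to additive terms
that vanish as $d$ grows. Unless $\mathrm{P}=\mathrm{NP}$, every deterministic
polynomial-time mechanism has consistency at least $d+1-O(\ln d/d)$, whereas
leaving the game unchanged achieves $d+1$. Unless $\mathrm{NP}=\mathrm{RP}$,
every randomized polynomial-time mechanism has consistency at least
$\rho_d-2^{-\Omega(d)}$, where $\rho_d\sim d/\ln d$ is the Price of Anarchy of
\emph{non-atomic} games. Neither bound assumes robustness or monotone
modifications.

We complement the second bound with a mechanism that ignores the prediction
and scales marginal-cost tolls by one random number. On every fixed demand,
the expected cost of its potential minimizers, tolls included, is at most
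$\rho_d$ times the optimum ($4/3$ for affine latencies). This robustness is
optimal for every $d$. Thus, under the above complexity assumptions, an exact
prediction improves the worst-case guarantee of polynomial-time mechanisms by
only an additive $o(1)$ as $d\to\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}

The inefficiency of equilibria in congestion games with polynomial latencies
of degree $d$ is known precisely. In non-atomic games, the Price of Anarchy
(PoA) and the Price of Stability (PoS) both equal the Pigou bound~\cite{RT04}
\[
\rho_d=\Bigl(1-\frac{d}{(d+1)^{1+1/d}}\Bigr)^{-1}=(1+o(1))\frac{d}{\ln d}.
\]
Atomic games behave worse, even at their best equilibria. Their PoS is about
$1.577$ for affine latencies~\cite{CK05,CFKKM11} and approaches $d+1$ for
large degrees~\cite{CG16}.

\textbf{Coordination Mechanisms.}
A coordination mechanism~\cite{CKN09,CMP14} tries to improve the equilibria by
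raising the latencies before the demand is known. The added delay counts
towards the social cost. Christodoulou, Christoforidis, Sgouritsa and
Vlachos~\cite{CCSV26b} supply the mechanism with a prediction of the demand.
For atomic games and any $\beta\in[2(d+1)/(d+3),d+1]$, their
\textsc{Potential} mechanism creates an equilibrium within a factor
$(d+1)/\beta$ of the optimum if the prediction is correct (\emph{consistency}).
Its potential minimizers are within a factor $\beta(d+1)$ on every demand
(\emph{robustness}).

\textsc{Potential} reads its thresholds off a global minimizer of a potential,
which for $\beta=d+1$ is a social optimum. No running time is claimed
in~\cite{CCSV26b}, and the social optimum is NP-hard to approximate within any
factor below the $(d+1)$-st Bell number~\cite{PG24}. This does not rule out
efficient mechanisms with good consistency, because a mechanism outputs
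latencies and need not know which equilibrium is the good one. Indeed, the
mechanism that changes nothing has consistency at most $d+1$, which for large
$d$ is far below the Bell number. We study whether an efficient mechanism can
use the prediction to do better.

\subsection{Contributions}

Our results concern pure equilibria of general unweighted atomic congestion
games with explicitly listed strategies. The latencies are polynomials of a
fixed maximum degree $d$ with nonnegative coefficients.
Table~\ref{tab:results} summarizes the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Mechanisms & Lower bound & Upper bound & Prediction used\\
\midrule
Unlimited time & $1$ & $1$ \cite{CCSV26b} & yes\\
Efficient, deterministic & $d+1-O(\ln d/d)$ (Thm.~\ref{thm:det})
 & $d+1$ (no change) & no\\
Efficient, randomized & $\rho_d-2^{-\Omega(d)}$ (Thm.~\ref{thm:rand})
 & $\rho_d+\epsilon$ (Thm.~\ref{thm:toll}) & no\\
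\bottomrule
\end{tabular}
\caption{The best achievable consistency. The lower bounds in the last two
rows assume $\mathrm{P}\ne\mathrm{NP}$ and $\mathrm{NP}\ne\mathrm{RP}$,
respectively. The last column refers to the upper bound.}
\label{tab:results}
\end{table}

\subsubsection{Positive Results}

\textbf{Optimal robustness.}
The \textsc{RandomToll} mechanism draws one number $\theta\in[0,1]$ and adds
$\theta$ times the marginal-cost toll to every resource. Its robustness, and
hence its consistency, is at most $\rho_d$ in expectation and at most $d+1$
for every $\theta$ (Theorem~\ref{thm:toll}). For affine latencies the expected
ratio is $4/3$, compared with $1.577$ for the unmodified game and with the
robustness bound $2\beta$ of \textsc{Potential}. For every $d$, no mechanism
has robustness below $\rho_d$, whatever its running time
(Theorem~\ref{thm:robust}).

\subsubsection{Impossibility Results}

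\textbf{Deterministic mechanisms.}
Unless $\mathrm{P}=\mathrm{NP}$, an efficient deterministic mechanism cannot
improve on $d+1$ by more than an additive $O(\ln d/d)$, even if it gives up
robustness entirely (Theorem~\ref{thm:det}). Every point of the atomic
trade-off of~\cite{CCSV26b} has consistency at most $(d+3)/2$. For large $d$,
such a mechanism therefore attains none of them.

\textbf{Randomized mechanisms.}
Unless $\mathrm{NP}=\mathrm{RP}$, an efficient randomized mechanism cannot
improve on $\rho_d$ by more than an additive $O(d^32^{-d/3})$
(Theorem~\ref{thm:rand}).

These two bounds are informative for large $d$. For each small degree,
including $d=1$, we show that the consistency of efficient mechanisms is
bounded away from $1$ unless $\mathrm{NP}=\mathrm{RP}$, but we do not
determine its value. Our constructions use general strategy sets, and we make
no hardness claim for network games.

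\subsubsection{Techniques}

\textbf{Design of the mechanism.}
The minimum of the tolled potential is a concave function $V(\theta)$, and
$V(1)$ is the optimal social cost. A potential minimizer can be expensive only
where $V$ is steep. We choose the law of $\theta$ so that the resulting bound
integrates to a multiple of $V(1)$.

\textbf{Lower bounds.}
Every instance admits a modification with ratio $1$, so there is no gap in the
best achievable ratio for a reduction to exploit. Instead, we simulate an
\emph{unknown} demand inside a \emph{known} one. We start with a \emph{trap}: a
finite list of demands such that every modification fails on one of them. We
attach a formula to each demand, and we let a player enter a demand cheaply
only if its formula is satisfiable. A consistent mechanism cannot fail on a
demand whose formula is the only satisfiable one. Its output thus identifies a
formula that can be discarded, and repeating this step decides SAT.

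The simulation adds $O(dn2^{-d})$ to the costs of a normalized trap with $n$
players. This overhead does not depend on the number of demands or resources.
The remaining work is to construct nearly optimal traps with far fewer than
$2^d$ players, against modifications that may be non-monotone and may differ
between resources.

\subsection{Further Related Work}

\paragraph{Coordination mechanisms and predictions.}
The closest work is~\cite{CCSV26b}, whose model we adopt. It follows a study of
parallel links by the same authors~\cite{CCSV26a}. The impossibility results
in these papers weigh consistency against robustness or error tolerance, and
they are not computational. Our deterministic trap is modelled on the PoS lower
bound of Christodoulou and Gairing~\cite{CG16}, where cheap resources shared by
two players push the players onto one congested resource. Our randomized trap
is a smoothed Pigou game. It builds on the observation in~\cite{CMP14} that
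continuous modifications do not help on parallel links.

\paragraph{Hardness of coping with selfishness.}
Roughgarden~\cite{Rou06} and Cole, Dodis and Roughgarden~\cite{CDR06} proved
that doing nothing is an optimal approximation algorithm for edge removal and
for constant taxes in affine non-atomic networks. Their reductions distinguish
instances that can be improved from those that cannot. Roughgarden~\cite{Rou14}
and Paccagnan and Gairing~\cite{PG24} derive limits on the PoA from the
hardness of optimization. That route uses equilibria that are easy to compute
or a guarantee that holds at all equilibria, and it does not bound the best
pure equilibrium.

\paragraph{Tolls.}
Marginal-cost tolls give PoS $1$ in atomic games if they are excluded from the
social cost~\cite{PCFM21}. If they are included, they can lose a factor
approaching $d+1$ on a single resource. Fixed convex combinations of latency
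and marginal cost appear in the study of altruism~\cite{CK08,CKKS14}.
\textsc{RandomToll} randomizes over this family.

\paragraph{Tools from complexity theory.}
Deciding SAT by pruning a short list of formulas is a known technique from the
study of P-selective and membership comparable sets~\cite{Sel79,Ogi95,BKS95}.
The half-cubes in our gadget are a simple case of the partition systems
of~\cite{LY94,Fei98}, variants of which are used for congestion games
in~\cite{PG24}.

\section{Model and Notation}

\paragraph{Atomic congestion games.}
Fix an integer $d\ge1$ and write $[n]=\{1,\dots,n\}$. There is a finite set $E$
of resources. The latency $\ell_e$ of resource $e$ is a polynomial of degree
at most $d$ with nonnegative coefficients. A \emph{demand} $r$ consists of
players $i\in[n]$ with nonempty strategy sets $\mathcal S_i\subseteq 2^E$. The
empty set is allowed as a strategy. In a profile $s$, the load $x_e(s)$ counts
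the players using $e$, and player $i$ pays $\sum_{e\in s_i}\ell_e(x_e(s))$. The
social cost and Rosenthal's potential are
\[
C(s)=\sum_e x_e(s)\,\ell_e(x_e(s)),\qquad
\Phi(s)=\sum_e\sum_{x=1}^{x_e(s)}\ell_e(x).
\]
We write $\Copt(r)=\min_sC(s)$. An \emph{equilibrium} always means a pure Nash
equilibrium.

A \emph{modification} is a family of functions with
$\hat\ell_e(x)\ge\ell_e(x)$ at all positive integer loads. It need not be
monotone. Its social cost and potential are denoted by $\hat C$ and $\hat\Phi$.
Every minimizer of $\hat\Phi$ is an equilibrium of the modified
game~\cite{Ros73}. Let $\mathrm{Pot}(\hat\ell,r)$ be the set of these
minimizers, and let $\Best(\hat\ell,r)$ be the least value of $\hat C$ at an
equilibrium of the modified game.

\paragraph{Learning-augmented coordination mechanisms.}
A mechanism receives $(E,\ell)$ and a predicted demand $\bar r$, and outputs a
modification, possibly at random. It is \emph{$\alpha$-consistent} or
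\emph{$\rho$-robust} if, respectively, for all inputs and all demands $r$,
\[
\Ex\bigl[\Best(\hat\ell,\bar r)\bigr]\le\alpha\,\Copt(\bar r),
\qquad
\Ex\Bigl[\max_{s\in\mathrm{Pot}(\hat\ell,r)}\hat C(s)\Bigr]\le\rho\,\Copt(r).
\]
The demand does not depend on the coins of the mechanism, and the players see
the realized latencies. For deterministic mechanisms this is the robustness
of~\cite{CCSV26b}. Consistency is evaluated there at a designated equilibrium.
We allow the best one, which only strengthens the lower bounds. Note that a
$\rho$-robust mechanism is $\rho$-consistent.

Inputs have rational coefficients and explicitly listed strategies. A mechanism
is \emph{efficient} if it outputs, in polynomial time, rational values
$\hat\ell_e(x)$ for all $e$ and all $x$ up to the predicted number of players.
The polynomial may depend on $d$.

\section{Randomized Coordination Mechanisms}

This section proves the following guarantee.

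\begin{theorem}\label{thm:toll}
For every $d\ge1$, the randomized mechanism \textsc{RandomToll} is
$\rho_d$-robust and does not use the prediction. For every outcome of its coins
it is $(d+1)$-robust. For every fixed $\epsilon>0$, it has an efficient version
that is $(\rho_d+\epsilon)$-robust.
\end{theorem}

We define the mechanism and prove the main inequality in
Section~\ref{sec:mech}. We treat affine latencies in Section~\ref{sec:affine}
and general polynomials in Section~\ref{sec:poly}.

\subsection{The \textsc{RandomToll} Mechanism}\label{sec:mech}

\begin{definition}[\textsc{RandomToll}]
Draw $y$ uniformly from $[d/(d+1),(d+1)^{1/d}]$ and set
$\theta=\max\{0,(y^d-1)/d\}\in[0,1]$. On every resource use the latency
\[
\ell^\theta_e(x)=(1-\theta)\,\ell_e(x)
 +\theta\bigl(x\ell_e(x)-(x-1)\ell_e(x-1)\bigr).
\]
\end{definition}

Since $\ell_e$ is nondecreasing, $\ell_e^\theta\ge\ell_e$. Fix a demand $r$.
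Let $C^\theta$ and $\Phi^\theta$ be the social cost and potential under
$\ell^\theta$, and define
\[
V(\theta)=\min_s\Phi^\theta(s),\qquad
W(\theta)=\max_{s\in\mathrm{Pot}(\ell^\theta,r)}C^\theta(s).
\]

\begin{lemma}\label{lem:envelope}
The function $V$ is nondecreasing, concave and piecewise linear on $[0,1]$, and
$V(1)=\Copt(r)$. For every $\theta$ we have $W(\theta)\le(d+1)V(\theta)$. At
every $\theta\in(0,1)$ where $V$ is differentiable,
\[
W(\theta)\le V(\theta)+(1+\theta d)V'(\theta).
\]
\end{lemma}

\begin{proof}
For integers $x\ge1$ and $j\ge0$,
\[
x\binom{x-1}{j}=(j+1)\binom{x}{j+1}
=(j+1)\left[\binom{x-1}{j}+\binom{x-1}{j+1}\right].
\]
By induction on the degree, we can therefore write
$\ell_e(x)=\sum_{j=0}^db_{e,j}\binom{x-1}{j}$ with all $b_{e,j}\ge0$. The same
identity gives $\ell_e^\theta(x)=\sum_j(1+\theta j)b_{e,j}\binom{x-1}{j}$. Put
$M_j(s)=\sum_eb_{e,j}\binom{x_e(s)}{j+1}$ and $\Psi=\sum_jjM_j\ge0$. Then
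\[
\Phi^\theta=\sum_j(1+\theta j)M_j=\Phi+\theta\Psi,\qquad
C^\theta=\sum_j(j+1)(1+\theta j)M_j .
\]
Thus $V$ is a minimum of finitely many nondecreasing affine functions,
$\Phi^1=C$, and $C^\theta\le(d+1)\Phi^\theta$. Moreover,
\begin{equation}\label{eq:slope}
C^\theta=\Phi^\theta+\sum_j(1+\theta j)jM_j\le\Phi^\theta+(1+\theta d)\Psi .
\end{equation}
If $V$ is differentiable at $\theta\in(0,1)$, every minimizer $s$ of
$\Phi^\theta$ has $\Psi(s)=V'(\theta)$, which gives the last claim.
\end{proof}

\subsection{Warmup -- Affine Latencies}\label{sec:affine}

For $d=1$, the mechanism leaves the game unchanged with probability $1/3$.
Otherwise $\theta$ is uniform on $[0,1]$. Since $V+(1+\theta)V'$ is the
derivative of $(1+\theta)V$, Lemma~\ref{lem:envelope} gives
\[
\Ex[W(\theta)]\le\frac13\cdot2V(0)+\frac23\bigl(2V(1)-V(0)\bigr)
=\frac43\,\Copt(r).
\]

\subsection{Bounded-degree Polynomials}\label{sec:poly}

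\begin{proof}[Proof of Theorem~\ref{thm:toll}]
\textbf{Robustness.}
By Lemma~\ref{lem:envelope}, $W(\theta)\le(d+1)\Copt(r)$ for every $\theta$.
Let $y_1=(d+1)^{1/d}$ and $\Lambda=y_1-d/(d+1)$. The event $\theta=0$ has
probability $1/((d+1)\Lambda)$, so it contributes at most $V(0)/\Lambda$ to
$\Ex[W(\theta)]$. For $y>1$ we have $y^d=1+\theta d$. Hence, with finitely many
exceptions,
\[
\frac{\mathrm d}{\mathrm dy}\Bigl[y\,V\Bigl(\frac{y^d-1}{d}\Bigr)\Bigr]
=V(\theta)+(1+\theta d)V'(\theta)\ge W(\theta).
\]
Integrating over $[1,y_1]$ yields
\[
\Ex[W(\theta)]\le\frac{V(0)}{\Lambda}+\frac{y_1V(1)-V(0)}{\Lambda}
=\rho_d\,\Copt(r).
\]

\textbf{Finite precision.}
For an integer $L$, round $\theta$ up to a multiple $\theta'$ of $1/L$. The
value $0$ is unchanged. If $V$ is differentiable at $\theta\in(0,1)$, concavity
gives $V(\theta')\le V(\theta)+V'(\theta)/L$, and $\Psi(s)\le V'(\theta)$ for
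every minimizer $s$ of $\Phi^{\theta'}$. By~\eqref{eq:slope},
\[
W(\theta')\le\Bigl(1+\frac{d+1}{L}\Bigr)
\bigl(V(\theta)+(1+\theta d)V'(\theta)\bigr).
\]
So rounding loses a factor of at most $1+(d+1)/L$. Next, replace the law of
$\theta'$ by one with dyadic probabilities, at total variation distance at most
$1/L$. This adds at most $(d+1)/L$ to the ratio. For a large constant $L$, the
result is $(\rho_d+\epsilon)$-robust and uses a constant number of random bits.
\end{proof}

\section{Impossibility Results}

In the next three theorems, $c$ is an absolute constant. All three hold even if
every original latency has the form $a_ex^d$.

\begin{theorem}\label{thm:det}
Fix $d\ge2$. Unless $\mathrm{P}=\mathrm{NP}$, every efficient deterministic
mechanism for atomic congestion games has consistency at least
$d+1-c\ln d/d$.
\end{theorem}

\begin{theorem}\label{thm:rand}
Fix $d\ge1$. There is $\kappa_d>0$ such that, unless
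$\mathrm{NP}=\mathrm{RP}$, every efficient randomized mechanism for atomic
congestion games has consistency at least
$\max\{1+\kappa_d,\ \rho_d-c\,d^32^{-d/3}\}$.
\end{theorem}

\begin{theorem}\label{thm:robust}
Regardless of running time, every mechanism for atomic congestion games has
robustness at least $\rho_d$. For $d\ge2$, every deterministic mechanism has
robustness at least $d+1-c\ln d/d$.
\end{theorem}

Section~\ref{sec:transfer} turns lower bounds for an unknown demand into
computational lower bounds for a known demand. Sections~\ref{sec:det}
and~\ref{sec:rand} supply the required constructions, and
Section~\ref{sec:robust} derives Theorem~\ref{thm:robust} from them.

\subsection{From Unknown Demands to Exact Predictions}\label{sec:transfer}

From now on all original latencies are $a_ex^d$ with rational $a_e>0$. We call
$a_e$ the \emph{weight} of $e$.

\begin{definition}[Trap]
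Let $\mathcal R_n$ be the finite set of all demands on $(E,\ell)$ that have
player set $[n]$ and satisfy $\Copt(r)\le1$.
\begin{itemize}
\item $(E,\ell)$ is an \emph{$(n,\gamma)$-trap} if for every modification
$\hat\ell$ some $r\in\mathcal R_n$ has $\Best(\hat\ell,r)\ge\gamma$.
\item $(E,\ell)$ is an \emph{$(n,\gamma,\epsilon)$-trap} if there is a
distribution on $\mathcal R_n$ such that every modification $\hat\ell$
satisfies $\Pr_r[\Best(\hat\ell,r)\ge\gamma]\ge1-\epsilon$.
\end{itemize}
\end{definition}

We use the PCP theorem in the following form~\cite[Proposition~2.1.2]{Fei98}.
There are a rational $\epsilon_0>0$ and a polynomial-time map from CNF formulas
$\phi$ to CNF formulas $\psi$ with these properties. Each clause of $\psi$ has
three literals on distinct variables, and each variable occurs in five clauses.
If $\phi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at
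least an $\epsilon_0$ fraction of the clauses of $\psi$. Set
$c_0=20/\epsilon_0$.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Fix $d$, $n$ and a rational $\gamma>1$. Let $w=c_0\gamma n2^{-d}$ and
$\alpha<\alpha^*:=(\gamma+w)/(1+w)$.
\begin{enumerate}
\item If an $(n,\gamma)$-trap exists and some efficient deterministic mechanism
is $\alpha$-consistent, then $\mathrm{P}=\mathrm{NP}$.
\item If an $(n,\gamma,\epsilon)$-trap exists for every $\epsilon>0$ and some
efficient randomized mechanism is $\alpha$-consistent, then
$\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{lemma}

The proof relies on a gadget in which one player selects a formula. Its gap
does not depend on the number of formulas.

\begin{lemma}\label{lem:gadget}
Fix $K$. Given CNF formulas $\phi_1,\dots,\phi_K$, one can construct in
polynomial time a game with a distinguished player, whose strategies are
distinct sets $\tau_1,\dots,\tau_K$, such that:
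\begin{enumerate}
\item every profile costs at least $1$;
\item if $\phi_j$ is satisfiable, some profile in which she plays $\tau_j$
costs exactly $1$;
\item if $\phi_j$ is unsatisfiable, every profile in which she plays $\tau_j$
costs at least $1+2^d/c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map each $\phi_j$ to $\psi_j$. By taking copies on disjoint variables, we may
assume that all $\psi_j$ have the same number $m$ of clauses. This takes
polynomial time because $K$ is fixed.

For each pair of complementary literal occurrences in a formula $\psi_j$,
create a resource of weight $1$ and assign it to both occurrences. Each
occurrence receives at most four resources. Add private resources of weight $1$
until it has exactly four. Also create a resource $(v,z)$ of weight $2^{-K}$
for every $v\in[m]$ and $z\in\{0,1\}^K$. Let
\[
\tau_j=\{(v,z):v\in[m],\ z_j=0\}.
\]
There are $m$ further players. Player $v\in[m]$ chooses an index $j$ and an
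occurrence in the $v$-th clause of $\psi_j$. She uses the four resources of
this occurrence together with $\{(v,z):z_j=1\}$.

In every profile, all loads are at most $2$, and
$\sum_ea_ex_e=m(4+\frac12)+\frac m2=5m$. Hence the social cost is
$5m+(2^{d+1}-2)\omega$, where $\omega$ is the total weight of the resources of
load $2$.

Suppose that the distinguished player plays $\tau_j$. If $\psi_j$ is
satisfiable, let all other players choose index $j$ and literals that are true
under one satisfying assignment. Then $\omega=0$.

If $\psi_j$ is unsatisfiable, call $v$ \emph{clean} if she chooses index $j$
and her four occurrence resources have load $1$. The literals of the clean
players can be made true simultaneously. So at least $\epsilon_0m$ players are
not clean. A player with an index $j'\ne j$ shares resources of weight $1/4$
with $\tau_j$. Any other player who is not clean shares a resource of weight
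$1$ with exactly one other player. Therefore $\omega\ge\epsilon_0m/4$. Dividing
all weights by $5m$ and using $2^{d+1}-2\ge2^d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
In the randomized case, first choose $\epsilon>0$ with
$\alpha/\alpha^*\le1-4\epsilon$. Fix a corresponding trap $(E,\ell)$ and list
$\mathcal R_n=\{r_1,\dots,r_K\}$. The trap has constant size.

\textbf{The game.}
Given $\phi_1,\dots,\phi_K$, take $n$ disjoint copies of the game of
Lemma~\ref{lem:gadget} and multiply their weights by $w/n$. Add the resources
$E$. Call the distinguished player of copy $i$ the $i$-th \emph{main} player.
Replace each of her strategies $\tau_j$ by all the sets $\tau_j\cup s_i$, where
$s_i$ is a strategy of player $i$ in $r_j$. Let $\bar r$ be the resulting
demand.

Run the mechanism with prediction $\bar r$, and let $\hat\ell$ be its output.
Say that index $j$ is \emph{rejected} if $\Best(\hat\ell|_E,r_j)\ge\gamma$.
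This can be tested in polynomial time, since $r_j$ has a constant number of
profiles.

\begin{claim}\label{cl:unique}
Suppose that $\phi_j$ is the only satisfiable formula. Then
$\Copt(\bar r)\le1+w$. If $j$ is rejected, then
$\Best(\hat\ell,\bar r)\ge\gamma+w$.
\end{claim}

\begin{proof}
For the first bound, combine an optimal profile of $r_j$ with the profile of
Lemma~\ref{lem:gadget}(2) in every copy.

For the second, consider an equilibrium of the modified game. The copies cost
at least $w$ in total, because latencies only increase. If a main player uses
an index other than $j$, they cost at least $w+(w/n)2^d/c_0=w+\gamma$.
Otherwise, every main player uses index $j$. She can change $s_i$ within her
strategy set in $r_j$ without affecting any load outside $E$. Thus
$(s_1,\dots,s_n)$ is an equilibrium of $r_j$ under $\hat\ell|_E$, and the
resources of $E$ cost at least $\gamma$.
\end{proof}

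\textbf{Discarding a formula.}
Call $j$ \emph{safe} unless $\phi_j$ is the only satisfiable formula. In the
deterministic case, the trap property gives a rejected index. It is safe by
Claim~\ref{cl:unique}, since $\alpha(1+w)<\gamma+w$.

In the randomized case, averaging over the distribution of the trap shows that
some index is rejected with probability at least $1-\epsilon$. By
Claim~\ref{cl:unique} and Markov's inequality, an unsafe index is rejected with
probability at most $\alpha/\alpha^*\le1-4\epsilon$. Run the mechanism
$O(\epsilon^{-2}\ln(K/\delta))$ times independently. By Hoeffding's inequality,
with probability at least $1-\delta$ all rejection frequencies are within
$\epsilon$ of their means. In that event, a most frequently rejected index is
safe.

\textbf{Deciding SAT.}
Given a formula $\phi$ on $p$ variables, maintain a list of at most $K$
formulas, initially just $\phi$. For each variable in turn, replace every
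listed formula by its two restrictions. Then, while the list is longer than
$K$, take $K$ of its formulas and discard one with a safe index. Both steps
preserve whether the list contains a satisfiable formula. At the end all
formulas are constants, and we accept if one of them is true.

There are at most $Kp$ discarding steps, which proves the first part. For the
second, take $\delta=1/(2Kp)$. A satisfiable formula is accepted with
probability at least $1/2$, and an unsatisfiable one is never accepted.
\end{proof}

\subsection{Deterministic Mechanisms}\label{sec:det}

\begin{lemma}\label{lem:dettrap}
For all sufficiently large $d$, there is a
$(\lceil2^{d/2}\rceil,\gamma)$-trap with a rational
$\gamma=d+1-O(\ln d/d)$.
\end{lemma}

\begin{proof}
Let $N=\lceil2^{d/2}\rceil$ and
\[
\lambda=d+1-\frac{\ln(4(d+1)^2)}{\ln(N/(d+1)^2)}=d+1-O(\ln d/d).
\]
Take $d$ so large that $N>(d+1)^2$ and $\lambda>0$. Define
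\[
u=(d+1)N^{d+1},\qquad Z=2^dN^{d+1},\qquad
Z'=(1+N2^{-d})\bigl(Z+(d+3)Nu\bigr)+Nu .
\]
Since $u=(d+1)2^{-d}Z$, we have $Z'=(1+O(d^22^{-d/2}))Z$. Let $E$ consist of
$\lceil2NZ+Z'\rceil$ resources with latency $x^d$.

For each modification we construct a demand $r$ with at most $N$ players such
that $\Copt(r)\le Z'$ and $\Best(\hat\ell,r)\ge\lambda Z$. The lemma then
follows by dividing all weights by $Z'$, adding players whose only strategy is
empty, and rounding $\lambda Z/Z'$ down to a nearby rational.

\textbf{Large increases.}
Suppose that, for some $x\in[N]$, at least $Z$ resources have
$\hat\ell_e(x)>(d+1)x^d$. Take $\lceil Z/x^{d+1}\rceil$ of them, and let this
set be the only strategy of $x$ players. The original cost is at most
$Z+N^{d+1}\le Z'$. The modified cost is at least $(d+1)Z$, as required.

We may therefore assume that more than $NZ+Z'$ resources are \emph{tame},
meaning that $x^d\le\hat\ell_e(x)\le(d+1)x^d$ for all $x\in[N]$. Only tame
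resources are used below.

\textbf{The congested resources.}
By Lemma~\ref{lem:steep} in the appendix, each tame resource has a load
$n\in[N]$ with $n\hat\ell_e(n)\ge\lambda\sum_{x=1}^n\hat\ell_e(x)$. At least
$Z$ tame resources share the same such $n$. For each of them,
$\sum_{x=1}^n\hat\ell_e(x)\in[1,u]$. Adding them one at a time, we obtain a set
$Q$ of at most $Z$ resources for which $g(x)=\sum_{e\in Q}\hat\ell_e(x)$
satisfies
\begin{equation}\label{eq:Q}
Z\le\sum_{x=1}^ng(x)\le Z+u,\qquad n\,g(n)\ge\lambda Z .
\end{equation}

\textbf{The demand.}
We choose further pairwise disjoint sets outside $Q$. The sets
$O_1,\dots,O_{n-1}$ have $u$ resources each, and $O_0=O_n=D_n=\emptyset$. For
sets $D_0,\dots,D_{n-1}$, write
\[
h_0=\sum_{e\in D_0}\hat\ell_e(1),\qquad
h_i=\sum_{e\in D_i}\hat\ell_e(2)\quad(1\le i\le n).
\]
For $i=n,n-1,\dots,1$, add resources to $D_{i-1}$ until
\begin{equation}\label{eq:push}
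h_{i-1}>h_i+g(i)+(d+1)u .
\end{equation}
One resource contributes at most $u$, so $h_{i-1}\le h_i+g(i)+(d+2)u$.
By~\eqref{eq:Q}, every $h_i$ is at most $Z+(d+3)Nu$. Also $|D_0|\le h_0$ and
$|D_i|\le2^{-d}h_i$ for $i\ge1$. Hence the sets $D_i$ and $O_i$ require at most
$Z'$ resources in total, and enough tame resources are available.

Player $i\in[n]$ has the two strategies
\[
A_i=D_{i-1}\cup O_i,\qquad P_i=Q\cup D_i\cup O_{i-1}.
\]
The sets $A_i$ are pairwise disjoint, so $\Copt(r)\le\sum_i|A_i|\le Z'$.

\textbf{The equilibria.}
Consider an equilibrium of the modified game. If some player $i$ plays $A_i$
while player $i+1$ plays $P_{i+1}$, then $O_i$ has load $2$. The cost is then
at least $2^{d+1}u\ge\lambda Z$.

Otherwise, for some $k\ge0$, exactly the players $1,\dots,k$ use their
$P$-strategies. Suppose that $k<n$ and let $i=k+1$. The load of $D_{i-1}$ is
$1$ if $i=1$ and $2$ otherwise, so player $i$ pays at least $h_{i-1}$. After
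switching to $P_i$, she pays $g(i)$ on $Q$ and $h_i$ on $D_i$. She is alone on
$O_{i-1}$ and pays at most $(d+1)u$ there. By~\eqref{eq:push} the switch is
profitable, a contradiction. Thus $k=n$, and the cost is at least
$n\,g(n)\ge\lambda Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For large $d$, apply Lemma~\ref{lem:transfer}(1) to the trap of
Lemma~\ref{lem:dettrap}. Here $w=O(d2^{-d/2})$, so
$\alpha^*\ge\gamma-\gamma w=d+1-O(\ln d/d)$. For the finitely many remaining
degrees, the bound is trivial once $c$ is large enough.
\end{proof}

\subsection{Randomized Mechanisms}\label{sec:rand}

The previous demand was fitted to the modification. Now it must be drawn
without seeing the modification. We use a Pigou game in which the congested
link is replaced by many resources, each available to a small random group of
players. This smooths out any thresholds.

A modification could still single out some players by making a few resources
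very expensive. We therefore give each player many random options, so that she
can avoid those resources. The number of options is itself random, and it is
chosen so that the modification has almost no weight at the scale where neither
avoidance nor averaging works.

\begin{lemma}\label{lem:randtrap}
For all integers $d\ge1$ and $t\ge4d$, every $\epsilon>0$ and every
$\gamma\le\rho_d-2(d+1)^3/t$, there is a $(t^2,\gamma,\epsilon)$-trap.
\end{lemma}

\begin{proof}
It suffices to obtain failure probability $4\epsilon$. Set
\[
n=t^2,\quad p=\frac1{n2^{d+1}},\quad \xi=\frac1{3n},\quad
U=\frac tp\max\Bigl\{2n,\frac4\epsilon\Bigr\},\quad
H=\Bigl\lceil\frac U{\epsilon\xi}\Bigr\rceil,\quad \delta_0=1 .
\]
For $h=1,\dots,H$, choose first a positive integer $m_h$ and then
$\delta_h\in(0,\delta_{h-1})$ such that
\begin{equation}\label{eq:scales}
n\bigl(1-2^{-U/\delta_{h-1}}\bigr)^{m_h}\le\epsilon,\qquad
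n(m_h+1)^n\,\frac{\delta_hU}{\xi^2}\le\epsilon .
\end{equation}
Finally, choose an integer $\nu$ with $(m_h+1)^n(n2^{d+1})^2/\nu\le\epsilon$
for all $h$. The resources are $o_1,\dots,o_n$, of weight $1$, and a
\emph{pool} of $\nu$ resources of weight $a=n/(\nu(t/2)^{d+1})$.

\textbf{The random demand.}
Draw $h\in[H]$ uniformly and let $m=m_h$. Player $i$ has the \emph{outside}
option $\{o_i\}$ and $m$ \emph{inside} options $P_{i,1},\dots,P_{i,m}$. Each
pool resource $e$ is allocated independently as follows.
\begin{itemize}
\item With probability $p$, it is a \emph{probe}. Draw $x\in[t]$ uniformly and
assign $e$ to players $1,\dots,x$.
\item Otherwise, draw a uniform $t$-element set $T_e\subseteq[n]$. For each
$i\in T_e$ and $b\in[m]$, put $e$ in $P_{i,b}$ independently with probability
$1/2$.
\end{itemize}
A strategy of a player consists of one of her options and all her probes. The
loads of probes are fixed, so probes do not affect incentives. No load exceeds
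$t$. We encode profiles by vectors $\sigma\in\{0,\dots,m\}^n$, where $0$ is the
outside option.

\begin{claim}\label{cl:original}
With probability at least $1-\epsilon$, we have
$\Copt\le n(1/\rho_d+2d/t)+3$, and every profile with all players inside has
original cost at least $n-t$.
\end{claim}

\begin{proof}
Condition on $h$. For fixed $\sigma$, the pool resources contribute independent
amounts in $[0,n2^{d+1}/\nu]$ to $C(\sigma)$. By Chebyshev's inequality and the
choice of $\nu$, with probability at least $1-\epsilon$ every $C(\sigma)$ is
within $1$ of its mean. The probes contribute at most $pn2^{d+1}=1$ to the
mean.

Let $X_k$ be the load of a pool resource, conditioned on not being a probe, in
a fixed profile with $k$ inside players. Since $\Ex X_n=t/2$, Jensen's
inequality shows that a profile with $k=n$ has mean cost at least
$(1-p)n\ge n-1$. Its cost is then at least $n-2\ge n-t$.

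For the optimum, let $q=(d+1)^{-1/d}\ge1/2$ and
$k=\lfloor(q-2d/t)n\rfloor\ge0$. Any $j$ distinct inside players all use a
given non-probe with probability at most $(t/2n)^j$. By
Lemma~\ref{lem:moment},
\[
\Ex X_k^{d+1}\le\Bigl(\frac{kt}{2n}+d\Bigr)^{d+1}\le(qt/2)^{d+1}.
\]
A profile with $k$ inside players thus has mean cost at most
$n-k+nq^{d+1}+1$. The bound follows from $1-q+q^{d+1}=1/\rho_d$.
\end{proof}

\begin{claim}\label{cl:modified}
Fix a modification. With probability at least $1-3\epsilon$, every equilibrium
with at least one outside player has modified cost at least $n-t$.
\end{claim}

\begin{proof}
For a pool resource, let $\eta_e=\max_{x\in[t]}\hat\ell_e(x)$. All sums over
$e$ below range over the pool.

\emph{Case 1: $\sum_e\min\{1,\eta_e\}>U$.}
For each $e$, fix a load attaining $\eta_e$. Let $Y$ be the sum of
$\min\{1,\eta_e\}$ over the resources that become probes with exactly that
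load. Then $\Ex Y\ge pU/t$ and $\mathrm{Var}\,Y\le\Ex Y$. By Chebyshev's
inequality, $Y\ge\Ex Y/2\ge n$ except with probability $4/\Ex Y\le\epsilon$.
Every profile has modified cost at least $Y$.

\emph{Case 2: $\sum_e\min\{1,\eta_e\}\le U$.}
Given $h$, call $e$ \emph{heavy} if $\eta_e>\delta_{h-1}$, \emph{light} if
$\eta_e\le\delta_h$, and \emph{medium} otherwise. For a profile $\sigma$ and an
inside player $i$, let $L_{\sigma,i}$ be her modified cost on the light
resources of $P_{i,\sigma_i}$. By symmetry, its mean given $h$ depends only on
the number $k$ of inside players. Denote this mean by $F(k)$. Each of the
following events fails with probability at most $\epsilon$.

\begin{enumerate}
\item[(a)] \emph{The sum of $\eta_e$ over medium resources is at most $\xi$.}
The medium sets for different $h$ are disjoint and contain only resources with
$\eta_e\le1$. So the sum has mean at most $U/H\le\epsilon\xi$, and Markov's
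inequality applies.

\item[(b)] \emph{Every player has an inside option without heavy resources.}
There are at most $U/\delta_{h-1}$ heavy resources. Condition on $h$, the
probes and the sets $T_e$. The options of a player then avoid all heavy
resources independently, each with probability at least $2^{-U/\delta_{h-1}}$.
Apply the first inequality of~\eqref{eq:scales}.

\item[(c)] \emph{Every $L_{\sigma,i}$ is within $\xi$ of its mean.}
Given $h$, it is a sum of independent terms in $[0,\eta_e]$, one for each light
resource. Its variance is at most
$\sum_{e\text{ light}}\eta_e^2\le\delta_hU$. Apply Chebyshev's inequality, a
union bound over the pairs $(\sigma,i)$, and the second inequality
of~\eqref{eq:scales}.
\end{enumerate}

Next we show that $F$ cannot jump upwards by much:
\begin{equation}\label{eq:smooth}
kF(k)\ge(k+1-t)F(k+1)\qquad(t\le k<n).
\end{equation}
If $S$ is the set of inside players, the load of a non-probe $e$ given $T_e$ is
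binomial with parameters $|T_e\cap S|$ and $1/2$. The quantity $|S|F(|S|)$ is
the expected total modified cost of the light non-probes. Hence it equals
$\Ex\,f(|T\cap S|)$, where $T$ is a uniform $t$-element set and $f\ge0$ does
not depend on $S$. Take a set $S'$ of size $k+1$ and delete a uniform element
to obtain $S$. For every $T$, we have $T\cap S=T\cap S'$ with probability at
least $1-t/(k+1)$. Since $f\ge0$, it follows that
$kF(k)\ge(1-\frac t{k+1})(k+1)F(k+1)$, which is~\eqref{eq:smooth}.

Now assume (a)--(c), and consider an equilibrium with $k<n$ inside players.
Each outside player pays at least $1$ for her option. If $k<t$, the cost is
therefore at least $n-t$. Let $k\ge t$. An outside player can switch to the
option given by (b), which would cost her at most $F(k+1)+2\xi$ by (a) and (c).
Thus $F(k+1)\ge1-2\xi$. By (c) and~\eqref{eq:smooth}, the modified cost is at
least
\[
n-k+k\bigl(F(k)-\xi\bigr)\ge n-k+(k+1-t)(1-2\xi)-k\xi
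\ge n+1-t-3n\xi=n-t.\qedhere
\]
\end{proof}

Since $n/t\ge4$, there is a rational $\Omega$ with
\[
n(1/\rho_d+2d/t)+3\le\Omega\le n\bigl(1/\rho_d+(2d+1)/t\bigr).
\]
Divide all weights by $\Omega$. Whenever the sampled demand has $\Copt>1$,
replace it by the demand in which every player has only the empty strategy.
This gives a distribution on $\mathcal R_n$ that does not depend on the
modification. By Claims~\ref{cl:original} and~\ref{cl:modified}, every
modification satisfies, with probability at least $1-4\epsilon$,
\[
\Best(\hat\ell,r)\ge\frac{n-t}\Omega
\ge\rho_d\,\frac{1-1/t}{1+\rho_d(2d+1)/t}
\ge\rho_d-\frac{2(d+1)^3}t .
\]
The last step uses $1\le\rho_d\le d+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Since $\rho_d>1$, for every $d$ we can choose $t$ so that
Lemma~\ref{lem:randtrap} applies with a rational $\gamma>1$.
Lemma~\ref{lem:transfer}(2) then gives a lower bound $\alpha^*>1$, and we set
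$\kappa_d=\alpha^*-1$.

For large $d$, take $t=\lceil2^{d/3}\rceil$ and a rational
$\gamma=\rho_d-O(d^32^{-d/3})$. Then $w=c_0\gamma t^22^{-d}=O(d2^{-d/3})$, so
$\alpha^*\ge\gamma-\gamma w=\rho_d-O(d^32^{-d/3})$. Enlarging $c$ covers the
remaining degrees.
\end{proof}

\subsection{Robustness}\label{sec:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Run a $\rho$-robust mechanism on the resources of an
$(n,\gamma,\epsilon)$-trap with any fixed prediction. By averaging, some
$r\in\mathcal R_n$ satisfies
\[
(1-\epsilon)\gamma\le\Ex[\Best(\hat\ell,r)]\le\rho\,\Copt(r)\le\rho .
\]
Letting $t\to\infty$ and $\epsilon\to0$ in Lemma~\ref{lem:randtrap} gives
$\rho\ge\rho_d$. For a deterministic mechanism, an $(n,\gamma)$-trap gives
$\rho\ge\gamma$ in the same way, and Lemma~\ref{lem:dettrap} yields the second
bound.
\end{proof}

\appendix
\section{Arithmetic Lemmas}

\begin{lemma}\label{lem:steep}
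Let $n_0=(d+1)^2$, let $N>n_0$ be an integer, and suppose that
$\lambda=d+1-\ln(4(d+1)^2)/\ln(N/n_0)$ is positive. If
$x^d\le g(x)\le(d+1)x^d$ for all $x\in[N]$, then some $n\in[N]$ satisfies
$n\,g(n)\ge\lambda\sum_{x=1}^ng(x)$.
\end{lemma}

\begin{proof}
Write $G(n)=\sum_{x=1}^ng(x)$ and suppose that the conclusion fails. Then
$G(x-1)>(1-\lambda/x)G(x)$ for $n_0<x\le N$, and so
\[
\ln\frac{G(N)}{G(n_0)}<\sum_{x=n_0+1}^N\frac\lambda{x-\lambda}
\le\lambda\ln\frac{N}{n_0-\lambda}.
\]
Since $(n_0/(n_0-\lambda))^\lambda\le(1+1/d)^{d+1}\le4$, we obtain
$G(N)/G(n_0)<4(N/n_0)^\lambda$. On the other hand,
$G(N)\ge N^{d+1}/(d+1)$ and $G(n_0)\le(d+1)n_0^{d+1}$. Hence
\[
\frac{G(N)}{G(n_0)}\ge\frac{(N/n_0)^{d+1}}{(d+1)^2}=4(N/n_0)^\lambda,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $I_1,\dots,I_k$ be $0$--$1$ random variables such that any $j$ distinct
ones all equal $1$ with probability at most $z^j$. Then
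$\Ex(I_1+\dots+I_k)^{d+1}\le(kz+d)^{d+1}$.
\end{lemma}

\begin{proof}
Expanding the power bounds the expectation by the sum of
$z^{|\{i_0,\dots,i_d\}|}$ over all $(i_0,\dots,i_d)\in[k]^{d+1}$. Sum over one
index at a time, starting with the last. It either repeats one of at most $d$
earlier values, contributing a factor $1$, or takes one of at most $k$ new
values, contributing a factor $z$. Each summation thus contributes a factor of
at most $kz+d$.
\end{proof}

\end{document}
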